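# Two Arms and No Partition: Optimal Regret for Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient algorithms for stochastic Lipschitz bandits reach regret $\widetilde O(T^{(d_z+1)/(d_z+2)})$, where $d_z$ is the zooming dimension. They lose logarithmic factors, and they rely on the dyadic partition of $[0,1]^d$. We remove both limitations. Our algorithm has expected regret $O(T^{(d_z+1)/(d_z+2)})$, the optimal order, on every compact metric space with a doubling measure. It stores two arms and $O(\log T)$ further bits, does constant work per round, and knows neither the horizon nor any dimension. It accesses the arm space only by sampling from, and asking for the mass of, a ball around a stored arm. Under this access two arms are also necessary: there is a $d$-dimensional instance on which two arms give regret $O(\sqrt T)$ and one arm forces $\Omega(T^{(d-2)/(d-1)})$.

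## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an arm and sees a noisy reward for that arm alone. When the arms are too numerous to try individually, learning requires some relation between them. Lipschitz bandits supply one through a metric in which nearby arms have similar mean rewards. The difficulty of an instance is then described by its zooming dimension $d_z$, which measures the size of the nearly optimal regions.

Large arm spaces also make memory a concern, since the classical algorithms keep a record for every arm they have tried. The MBAD algorithm of Anonymous (2024, Theorem 2) is stated to achieve regret $\widetilde O(T^{(d_z+1)/(d_z+2)})$ on $[0,1]^d$ for a known horizon $T$, with two stored arms and $O(T)$ time. The Log-Li algorithm of Zhu & Huang (2025) has this regret with $O(\log T)$ bits, and they show that $\Omega(\log T)$ bits are needed.

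These results leave two questions. The first is whether constant memory permits the optimal regret itself, without logarithmic factors. The second is whether constant memory is a special feature of the cube. Both algorithms traverse a tree of subcubes, and they can backtrack because the coordinates of one arm encode all of its ancestors. A catalogue that only answers requests for "a random item similar to this one" offers no such encoding.

**Table 1: Comparison with earlier algorithms.** Here $\alpha=(d_z+1)/(d_z+2)$.

| Algorithm | Regret | Memory | Access to the arm space |
|---|---|---|---|
| Zooming (Kleinberg et al., 2019) | $\widetilde O(T^\alpha)$ | $O(T)$ arms | covering oracle |
| HOO (Bubeck et al., 2011a) | $\widetilde O(T^\alpha)$ | $O(T)$ arms | tree of cells |
| MBAD (Anonymous, 2024) | $\widetilde O(T^\alpha)$ | 2 arms | dyadic subcubes |
| Log-Li (Zhu & Huang, 2025) | $\widetilde O(T^\alpha)$ | $O(\log T)$ bits | dyadic subcubes |
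| **MBRW (Theorem 2)** | $O(T^\alpha)$ | 2 arms, $O(\log T)$ bits | balls around stored arms |
| **MBRW on the cube (Corollary 3)** | $O(T^\alpha)$ | $O(\log T)$ bits in total | coordinates |

### 1.1 Our Contributions

We answer both questions with the Memory Bounded Random Walk (MBRW) algorithm.

- **Optimal regret in constant memory.** MBRW has regret $O(T^{(d_z+1)/(d_z+2)})$ at all horizons simultaneously (Theorem 2). On the cube it uses $O(\log T)$ bits and $O(T)$ time (Corollary 3). No algorithm has a smaller order of regret, whatever its memory (Proposition 5).
- **No partition.** The guarantee holds for every doubling measure. The algorithm uses no coordinates, tree, net or covering oracle.
- **The exact number of arms.** Under the same access, a single stored arm forces polynomially larger regret (Theorem 4).

Two ideas drive the upper bound. First, we replace tree traversal by a reversible random walk on pairs of an arm and a scale. Reversibility controls how often each region is visited, although the walk remembers none of them. Noisy tests only reweight the invariant measure, so constant confidence suffices and no union bound is needed.

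Second, the walk pursues a target reward derived from the average reward of the previous epoch. This frees the memory slot that would otherwise hold a best arm. It also reduces the regret analysis to a contraction between consecutive epochs.

### 1.2 Related Work

**Lipschitz bandits.** The problem goes back to Agrawal (1995), and Kleinberg (2004) found the worst-case rate on an interval up to logarithms. Adaptive rates are due to Kleinberg et al. (2019) and Bubeck et al. (2011a). For the ambient dimension $d$, the logarithm can be removed by running MOSS (Audibert & Bubeck, 2009) on a uniform grid; see Bubeck et al. (2011b) and Ozaki & Liu (2026). That method stores polynomially many arms and does not adapt to $d_z$. Han et al. (2023) study random search in metric measure spaces, with bandit algorithms analyzed on dyadic cubes. Potfer & Perchet (2026) give integral bounds with a logarithmic factor and no memory constraint. Their rate improves when the set of maximizers has dimension above $d_z$, a refinement that we do not pursue.

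**Memory-efficient learning.** Liau et al. (2018) and Agarwal et al. (2022) treat finitely many arms. The closest works are Anonymous (2024) and Zhu & Huang (2025), discussed above. Lyu & Huang (2026) determine the trade-off between memory and batches for the full Lipschitz class on the cube, up to logarithms. Sharma et al. (2026) use logarithmic space under dueling feedback.

**Random walks and targets.** Our walk is a Metropolis–Hastings chain (Hastings, 1970) with the scale in its state, as in simulated tempering (Marinari & Parisi, 1992). That a fresh random test preserves detailed balance is the principle of likelihood-free MCMC (Marjoram et al., 2003). Sinclair & Jerrum (1989) and Feige et al. (1994) use walks with backtracking to keep errors from compounding along a tree. Our hitting estimate is the usual conductance argument (Lyons & Peres, 2016). Lowering an aspiration level until some arm meets it appears in Liu & Halpern (2020) for finitely many arms.

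## 2 Problem Setup and Preliminaries

**Notations.** We write $v_+=\max\{v,0\}$, $v_-=\max\{-v,0\}$ and $r_h=4^{-h}$. Unless stated otherwise, $C$ depends only on the doubling constant $\lambda$ below and may change between occurrences.

### 2.1 Problem Setup

The arm space is a compact metric space $(\mathcal X,D)$ of diameter at most $1$. The mean reward $\mu:\mathcal X\to[0,1]$ satisfies $|\mu(x)-\mu(x')|\le D(x,x')$. In round $t$ the learner plays $x_t$ and receives an independent draw $y_t\in[0,1]$ from that arm's distribution, which has mean $\mu(x_t)$. A known Lipschitz constant above $1$ is handled by rescaling rewards. We replace each reward by a coin with that bias, so from now on $y_t\in\{0,1\}$.

Fix a maximizer $x^*$, and put $\mu^*=\mu(x^*)$ and $\Delta(x)=\mu^*-\mu(x)$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Delta(x_t).$$

Let $\nu$ be a Borel probability measure on $\mathcal X$. Write $B(x,r)$ for a closed ball and $V(x,r)=\nu(B(x,r))$.

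In the **local access model**, arms are kept in slots and cannot be inspected. The first slot initially holds a draw from $\nu$. The learner may play, copy or discard a stored arm $x$, and it may call two oracles:

- SAMPLE$(x,r)$ writes into a chosen slot a draw from $\nu$ conditioned on $B(x,r)$.
- MASS$(x,r)$ returns $V(x,r)$.

An oracle call, an arithmetic operation or a coin toss of computed bias takes unit time. On $([0,1]^d,\ell_\infty)$ with Lebesgue measure, both oracles are computed from coordinates in $O(d)$ operations. Upper bounds in this model therefore apply in the usual one.

### 2.2 Doubling Constant and Zooming Dimension

We assume that $V(x,2r)\le\lambda V(x,r)$ for all $x$ and all $r>0$. The learner does not know $\lambda$. Lebesgue measure on the cube has $\lambda=2^d$. Every compact doubling metric space carries such a measure (Vol'berg & Konyagin, 1987).

For $j\ge0$, define the layer
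$$\mathcal Y_j=\{x:2^{-j}\le\Delta(x)<2^{1-j}\},$$
and let $N_j$ be the least number of sets of diameter at most $2^{-j}$ that cover it. The zooming dimension with multiplier $c\ge1$ is the least $d_z\ge0$ such that $N_j\le c\,2^{jd_z}$ for all $j$. As in Anonymous (2024), only the layers are counted, so the set of optimal arms may be arbitrarily large. Finally, put
$$N(\epsilon)=\max\bigl(\{1\}\cup\{N_j:2^{1-j}>\epsilon\}\bigr).$$
This function is nonincreasing, and $N(\epsilon)\le c(2/\epsilon)^{d_z}$ for $\epsilon\le2$.

## 3 Warm Up: Fixed Target Algorithm

This section describes and analyzes the search for an arm that meets a given target $\tau<2$ at precision $r_m$, where $m\ge1$.

**Algorithm overview.** The state is a pair $s=(x,h)$ of an arm and a level $h\in\{0,\dots,m\}$. A step proposes a nearby arm at a neighboring level and tests it at that level's precision. At level $m$, the walk may instead keep playing its arm for as long as the arm keeps up with the target. The *shortfall* of a set of rounds is the sum of $\tau-y_t$ over those rounds.

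For $s=(x,h)$, $s'=(x',h')$ and $\rho=r_{\min(h,h')}$, define
$$w(s)=\frac{2^{-h}}{V(x,r_h)},\qquad f(s,s')=\frac{w(s)}{2V(x,\rho)}.$$

> **Algorithm 1: WALK$(\tau,m)$**
>
> Set $h\leftarrow0$, and let $x$ be the arm in the first slot. Repeat the following *step*.
>
> 1. Toss a fair coin.
> 2. If it shows heads and $h=m$, call HOLD: play $x$ until the shortfall of this call is at least $2/r_m$. The step then ends.
> 3. Otherwise set $h'\leftarrow h+1$ on heads and $h'\leftarrow\max(h-1,0)$ on tails. Set $x'\leftarrow$ SAMPLE$(x,r_{\min(h,h')})$.
> 4. Call TEST: play $x'$ for $r_{h'}^{-2}$ rounds, but stop and fail as soon as the shortfall of this call is at least $2/r_{h'}$.
> 5. If the test did not fail, move to $s'=(x',h')$ with probability $\min\{1,f(s',s)/f(s,s')\}$.

**Exploration strategy.** The factor $1/V(x,r_h)$ gives comparable weight to all balls of radius $r_h$. The factor $2^{-h}$ makes the resistance met on the way to level $m$ a geometric sum. It also decays slowly enough that the cost of the tests is another geometric sum. Both sums are dominated by level $m$, which is why no logarithm appears.

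An *excursion* starts at level $0$ and ends with the first step after which the level is $0$. A *block* consists of $2^m$ consecutive excursions.

A HOLD may be *endless*. For the analysis, we give each step its own infinite supply of independent rewards and let the walk continue, with unchanged state, after an endless HOLD. The rounds actually played form an initial segment of this ideal walk.

For $\epsilon>0$, the *charge* of a TEST or HOLD that plays arm $x$ at level $h$ is
$$\chi(x,h)=\frac1{r_h}\min\Bigl\{1,\frac{\Delta(x)}{r_m}\Bigr\}\,\mathbf 1\{\Delta(x)>\epsilon\}.$$

**Theoretical result.** The following theorem is proved in Appendix A.

**Theorem 1.** *There is $A=A(\lambda)\ge1$ such that the following hold whenever $\mu^*-\tau\le16r_m$.*

1. *For every $\epsilon>0$, the expected total charge of a block is at most $AN(\epsilon)/r_m$.*
2. *If also $\mu^*-\tau\ge r_m$, the first $k$ blocks contain an endless HOLD with probability at least $1-\exp(-k/(32\lambda^6))$.*

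## 4 Adaptive Target Algorithm

This section removes the need for a given target and states the main theorem.

**Algorithm overview.** Time is divided into epochs. The only statistic passed from one epoch to the next is its average reward $\theta$. The new epoch descends a ladder of targets, starting far above $\theta$ and ending far below it. Each rung runs the walk until its shortfall exhausts a budget.

> **Algorithm 2: RUNG$(\tau,m,n)$**
>
> Run WALK$(\tau,m)$. Before each round, let $k\ge1$ be the index of the current block, and let $S$ be the shortfall of all rounds of this rung so far. If $S\ge nr_m/k^2$, *abandon* the rung.

> **Algorithm 3: Memory Bounded Random Walk (MBRW)**
>
> Set $\theta\leftarrow0$. For $M=1,2,\dots$, run $16$ epochs of length $n=16^M$. An epoch executes the following lines and is cut off after exactly $n$ rounds.
>
> 1. For $m=1,\dots,M$, run RUNG$(\theta+3r_m,m,n)$. These are the *upper rungs*.
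> 2. For $m=M,\dots,1$, run RUNG$(\theta-3r_m,m,n)$. These are the *lower rungs*.
> 3. Play the arm in the first slot in all remaining rounds.
>
> After each epoch, replace $\theta$ by the average of that epoch's $n$ rewards.

**Budget strategy.** Dividing the budget by $k^2$ ends a search for an unattainable target before it becomes expensive. It still gives an attainable target enough blocks to succeed, without knowledge of $\lambda$. If $\theta$ is well below $\mu^*$, some upper rung is attainable, and the epoch closes a constant fraction of the gap. If $\theta$ is already close to $\mu^*$, the lower rungs limit how much the epoch can lose.

**Theoretical result.** The next two statements are proved in Appendices B and C.

**Theorem 2.** *On every instance, MBRW satisfies, for all $T\ge1$,*
$$R(T)\le C\inf_{\epsilon>0}\Bigl(T\epsilon+\sqrt{T\,N(\epsilon)}\Bigr).$$
*In particular, if the zooming dimension with multiplier $c$ is $d_z$, then*
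$$R(T)\le C\,c^{\frac1{d_z+2}}\;T^{\frac{d_z+1}{d_z+2}}.$$
*The constant $C$ depends only on $\lambda$. The algorithm uses local access, two stored arms, $O(\log T)$ further bits, and $O(1)$ operations in each round.*

On the cube, the two arms can be stored with finite precision.

**Corollary 3.** *On $([0,1]^d,\ell_\infty)$, the same regret bounds hold, with $C$ depending only on $d$, for an algorithm that uses $O(d\log T)$ bits in total and $O_d(1)$ operations per round.*

## 5 Lower Bounds

We first show that the second slot cannot be dropped.

**Theorem 4.** *For every $d\ge4$, there is an instance on the $d$-dimensional torus with Haar measure that has $\sup_jN_j<\infty$ and the following property. Every local access algorithm with one slot has*
$$R(T)=\Omega_d\bigl(T^{\frac{d-2}{d-1}}\bigr).$$
*This holds even if the algorithm knows $\mu$ and $T$ and has unlimited memory for numbers.*

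MBRW has regret $O_d(\sqrt T)$ on this instance, whereas the one-slot exponent tends to $1$ as $d$ grows. A learner with one slot cannot undo a move, and a random walk in high dimension rarely approaches a given point.

The second bound is the standard hidden-bump argument (Kleinberg, 2004; Bubeck et al., 2011a). We claim no novelty for it and include it to confirm the rate under our definition of $d_z$.

**Proposition 5.** *Let $0\le z\le d$ and $T\ge2$. Every algorithm, with any memory and any access, has regret $\Omega_d(T^{(z+1)/(z+2)})$ on some instance on $([0,1]^d,\ell_\infty)$ with $N_j\le34^d\,2^{jz}$ for all $j$.*

Both proofs are in Appendix D.

## 6 Conclusion and Discussion

Two stored arms suffice for the optimal zooming rate, with no logarithmic loss, no partition of the arm space and no knowledge of the horizon. Under local access, one arm does not suffice.

The results have limits. They concern expected regret, and the constant in Theorem 2 is large and grows quickly with $\lambda$, so we make no claim about short horizons. A bound on the Lipschitz constant must be known. Theorem 4 is specific to local access and does not apply to a learner that can read coordinates. We do not know whether two slots suffice for general doubling measures without the MASS oracle.

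## A Proof of Theorem 1

We use one standard maximal inequality throughout. Let $I_t\in\{0,1\}$ be determined before $y_t$ is drawn. Fix a sign and $\gamma>0$, and set
$$W=\sup_{l\ge0}\sum_{t\le l}I_t\bigl(\pm(y_t-\mu(x_t))-\gamma\bigr).$$
By Hoeffding's lemma, the exponential of $8\gamma$ times the partial sum is a supermartingale. Ville's inequality then gives
$$\mathbb P[W\ge v]\le e^{-8\gamma v},\qquad \mathbb EW\le\frac1{8\gamma}.\tag{1}$$
Since $\tau<2$, the shortfall of a call at level $h$ never exceeds
$$2/r_h+2\le4/r_h.\tag{2}$$

### A.1 The tests

Let $a(x,h)$ be the probability that TEST on $(x,h)$ does not fail. Since $\tau<2$, we have $a(x,0)=1$.

Suppose $\mu^*-\tau\le16r_m$. Passing requires the sum of $y_t-\mu(x)$ over $r_h^{-2}$ rounds to exceed $r_h^{-1}(\Delta(x)/r_h-18)$. By Hoeffding's inequality,
$$a(x,h)\le\exp\bigl(-2(\Delta(x)/r_h-18)_+^2\bigr).\tag{3}$$

Suppose $\mu^*-\tau\ge r_m$, and put $B_h=B(x^*,r_h/2)$. For $x\in B_h$ we have $\tau-\mu(x)\le r_h/2$. Failure at a time $l\le r_h^{-2}$ therefore requires
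$$\sum_{t\le l}(\mu(x)-y_t)\ge\frac2{r_h}-\frac{lr_h}2\ge\frac1{r_h}+\frac{lr_h}2.$$
For $x\in B_m$ we have $\tau-\mu(x)\le-r_m/2$. A HOLD on $x$ can thus end at time $l$ only if the same sum is at least $2/r_m+lr_m/2$. By (1), these two events have probability at most $e^{-4}$ and $e^{-8}$. Hence
$$a(x,h)\ge\tfrac12\ \text{ on }B_h,\qquad \mathbb P[\text{HOLD on }x\text{ is endless}]\ge\tfrac12\ \text{ on }B_m.\tag{4}$$

### A.2 The invariant measure

Since $B(x,1)=\mathcal X$, a step from level $0$ does not depend on the stored arm. We identify all states at level $0$ with a single state $o$. Let $P$ be the transition kernel of the ideal walk, and define
$$\pi(dx,h)=a(x,h)\,w(x,h)\,\nu(dx).$$
Then $\pi(o)=1$. The measure $\pi$ is finite because $V(x,r_h)\ge\lambda^{-2h}$.

Between adjacent levels,
$$\pi(ds)P(s,ds')=a(s)a(s')\min\{f(s,s'),f(s',s)\}\,\mathbf 1\{D(x,x')\le\rho\}\,\nu(dx)\nu(dx').\tag{5}$$
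This expression is symmetric, and every other transition leaves the state unchanged. So $\pi$ is reversible, and hence invariant.

Let $\omega_l(E)$ be the expected number of the first $l$ steps of an excursion that start in $E$. For $l\ge1$ we have $\omega_l(o)=1$. For $E\not\ni o$ we have $\omega_1(E)=0$ and $\omega_{l+1}(E)=\int\omega_l(ds)P(s,E)$. By induction, $\omega_l\le\pi$ for all $l$.

Thus the expected occupation measure of an excursion is at most $\pi$. In particular, excursions have finitely many steps almost surely. They are independent and identically distributed.

### A.3 The charge of a block

Consider a proposal from $s=(x,h)$ to $s'=(x',h')$. We have $\rho\le4r_h$, $r_{h'}\le\rho$ and $r_h\le4r_{h'}$. The Lipschitz condition gives $\Delta(x)/r_h\ge\Delta(x')/(4r_{h'})-4$. By (3),
$$a(s)\le\varphi\bigl(\Delta(x')/r_{h'}\bigr),\qquad\text{where }\varphi(v)=\exp\bigl(-2(v/4-22)_+^2\bigr).$$
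Doubling gives
$$V(x',r_{h'})\le V(x',\rho)\le V(x,2\rho)\le\lambda V(x,\rho)\le\lambda^3V(x,r_h).$$
Together with $2^{-h}\le2\cdot2^{-h'}$, this yields $f(s,s')\le\lambda^4w(s')/V(x',\rho)$.

By Section A.2, the expected number of tests at $s'$ proposed from level $h$ in one excursion has $\nu$-density at most
$$\int_{B(x',\rho)}a(s)f(s,s')\,\nu(dx)\le\lambda^4w(s')\,\varphi\bigl(\Delta(x')/r_{h'}\bigr).$$
At most two levels propose to a given level. Calls to HOLD have density at most $a(x,m)w(x,m)\le w(x,m)\varphi(\Delta(x)/r_m)$. All calls at $(x,h)$ together therefore have density at most
$$3\lambda^4\,w(x,h)\,\varphi(\Delta(x)/r_h).$$

If $E$ has diameter at most $2^{-j}$ and $x\in E$, then $\nu(E)\le V(x,2^{-j})\le\lambda^{(2h-j)_+}V(x,r_h)$. Summing over a cover of $\mathcal Y_j$ by closed sets gives
$$\int_{\mathcal Y_j}\frac{\nu(dx)}{V(x,r_h)}\le\lambda^{(2h-j)_+}N_j.$$
Only layers with $2^{1-j}>\epsilon$ carry charge. The expected charge of an excursion is thus at most
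$$3\lambda^4N(\epsilon)\sum_{h=0}^m2^h\sum_{j\ge0}\lambda^{(2h-j)_+}\,\varphi(2^{2h-j})\,\min\{1,2^{2m+1-j}\}.$$
The inner sum has three parts.

- The terms with $j<2h$ contribute at most $\sum_{i\ge1}\lambda^i\varphi(2^i)\le C$.
- The terms with $2h\le j\le2m$ contribute at most $2(m-h)+1$.
- The terms with $j>2m$ contribute at most $2$.

Since $\sum_{h\le m}2^h(m-h+1)\le4\cdot2^m$, an excursion has expected charge at most $A\,2^mN(\epsilon)$. A block has $2^m$ excursions, which proves part 1.

### A.4 The probability of an endless HOLD

Let $\kappa(s)$ be the probability that the step from $s$ is an endless HOLD. For $s\ne o$, let $u(s)$ be the probability that the walk from $s$ makes an endless HOLD before reaching $o$. Set $u(o)=0$. An excursion then contains an endless HOLD with probability $p=Pu(o)$.

A HOLD is a self-loop of $P$, so
$$u(s)-Pu(s)=\kappa(s)(1-u(s))\qquad\text{for }s\ne o.$$
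Invariance gives $\int(u-Pu)\,d\pi=0$, and hence $p=\int\kappa(1-u)\,d\pi$. It also gives
$$\mathcal E:=\frac12\iint(u(s)-u(s'))^2\,\pi(ds)P(s,ds')=\int u(u-Pu)\,d\pi=\int\kappa u(1-u)\,d\pi.$$
Therefore
$$p=\mathcal E+\int\kappa(1-u)^2\,d\pi.\tag{6}$$

Let $u_h$ be the $\nu$-average of $u(\cdot,h)$ over $B_h$, so that $u_0=0$. Put $u_{m+1}=1$.

Take $h<m$, $x\in B_h$ and $x'\in B_{h+1}$. Then $D(x,x')\le r_h$, and every ball appearing in $f(s,s')$ or $f(s',s)$ lies inside $B(x^*,2r_h)$. By (4), the density in (5) is at least $2^{-h-4}V(x^*,2r_h)^{-2}$. Moreover,
$$\nu(B_h)\nu(B_{h+1})\ge\lambda^{-6}V(x^*,2r_h)^2.$$
By Jensen's inequality, these pairs and their reversals contribute at least $2^{-h-4}\lambda^{-6}(u_{h+1}-u_h)^2$ to $\mathcal E$.

On $B_m\times\{m\}$ we have $\kappa\ge1/4$, $a\ge1/2$ and $V(x,r_m)\le\lambda^2\nu(B_m)$. So the last term of (6) is at least $2^{-m-3}\lambda^{-2}(1-u_m)^2$.

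The increments $u_{h+1}-u_h$ sum to $1$. The Cauchy–Schwarz inequality now gives
$$p\ge\sum_{h=0}^m\frac{(u_{h+1}-u_h)^2}{2^{h+4}\lambda^6}\ge\frac1{2^{m+5}\lambda^6}.$$
The first $k$ blocks consist of $k2^m$ independent excursions, which proves part 2. ∎

## B Proof of Theorem 2

Fix an epoch of length $n=16^M$ and a number $\epsilon>0$ such that
$$N:=N(\epsilon)\le n\epsilon^2.\tag{7}$$
This implies $\epsilon\ge n^{-1/2}=r_M$. Statements about a rung are conditional on the history at its start. A rung that is cut off by the end of the epoch does not count as abandoned. Put $\eta=1/2280$.

### B.1 One rung

**Lemma 6.** *There is $K=K(\lambda)\ge2$ such that a rung with $r_m\le\mu^*-\tau\le16r_m$ and $r_m\ge K\epsilon$ is abandoned with probability at most $\eta$.*

*Proof.* Let $k=\lceil32\lambda^6\ln(2/\eta)\rceil$. By Theorem 1, with probability at least $1-\eta/2$ the first $k$ blocks contain an endless HOLD. On this event, actual play never passes block $k$. Abandonment then requires $S\ge nr_m/k^2$ at some time in the first $k$ blocks.

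A call on an arm with $\Delta(x)>r_m/2\ge\epsilon$ has charge at least $1/(2r_h)$. By (2), its shortfall is always at most eight times its charge.

In every other round, $\tau-y_t\le\mu(x_t)-y_t-r_m/2$. By (1), the running sum over these rounds has expected supremum at most $1/(4r_m)$.

So the supremum of $S$ over the first $k$ blocks has expectation at most $9kAN/r_m$. By Markov's inequality and (7), it reaches $nr_m/k^2$ with probability at most
$$\frac{9k^3AN}{nr_m^2}\le\frac{9k^3A}{K^2}.$$
Take $K=\sqrt{18k^3A/\eta}$. ∎

**Lemma 7.** *Let $\ell$ be the number of rounds played by a rung, let $\mathcal R$ be the sum of $\Delta(x_t)$ over them, and put $b=\mu^*-\tau+r_m$.*

1. *We have $\mathcal R\le b\ell+U$ for some $U\ge0$ with $\mathbb EU\le2nr_m$.*
2. *If $\mu^*-\tau\le16r_m$ and $r_m\ge\epsilon$, then $\mathcal R\le(b_++\epsilon)\ell+U'$ for some $U'\ge0$ with $\mathbb EU'\le Cn\epsilon\,(\epsilon/r_m)^{1/3}$.*

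*Proof.* Sum the identity
$$\Delta(x_t)=b+(\tau-y_t)+(y_t-\mu(x_t)-r_m)$$
over the rung. If the last round played lies in block $k'$, then the shortfall before that round was below $nr_m/k'^2$. By (1),
$$\mathcal R\le b\ell+\frac{nr_m}{k'^2}+2+W,\qquad \mathbb E[2+W]\le2+\frac1{8r_m}\le\frac1{r_m}.\tag{8}$$
Since $m\le M$, we have $1/r_m\le nr_m$. This proves part 1.

For part 2, fix an integer $k\ge1$. Let $H$ be the sum of $(\Delta(x_t)-b_+-\epsilon)_+$ over all rounds in the first $k$ blocks of the ideal walk. If $k'\le k$, then $\mathcal R\le(b_++\epsilon)\ell+H$. If $k'>k$, we use (8). In both cases we may take
$$U'=H+nr_m/k^2+2+W.$$

Consider a call at $(x,h)$ with $v=\Delta(x)-b_+-\epsilon>0$. Its shortfall has drift $\tau-\mu(x)=\Delta(x)-b+r_m\ge v+r_m$. By Wald's identity and (2), its expected length is at most $4/(r_h(v+r_m))$. Its expected contribution to $H$ is therefore at most
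$$\frac4{r_h}\cdot\frac v{v+r_m}\le4\chi(x,h).$$
Other calls contribute nothing, so Theorem 1 gives $\mathbb EH\le4kAN/r_m$. Choosing $k=\lceil(r_m/\epsilon)^{2/3}\rceil$ and using $1\le N\le n\epsilon^2$ proves part 2. ∎

The bounds on $\mathbb EU'$ form a geometric series. Their sum over all $m$ with $r_m\ge\epsilon$ is at most $Cn\epsilon$.

### B.2 One epoch

**Lemma 8.** *Suppose the epoch starts with the value $\theta\in[0,1]$, and put $g=\mu^*-\theta$. Under (7),*
$$\frac1n\,\mathbb E\sum_{t\in\mathrm{epoch}}\Delta(x_t)\le0.9\,g_++C(\epsilon+g_-).$$

*Proof.* Put $\sigma=\max\{|g|,16K\epsilon\}$. Upper rung $m$ has $\mu^*-\tau=g-3r_m$ and $b=g-2r_m$. Lower rung $m$ has $\mu^*-\tau=g+3r_m$ and $b=g+4r_m$.

*The lower rungs.* We claim that, given any history in which line 2 of Algorithm 3 is reached, the rest of the epoch has expected regret at most $55n\sigma$.

Let $\bar r$ be the value of $r_m$ for the last lower rung started, with $\bar r=1$ if line 3 is reached. If $\sigma\ge1$, then $\bar r\le\sigma$. Otherwise let $r'$ be the smallest of $r_0,\dots,r_M$ that is at least $\sigma$. Since $\sigma>r_M$, we have $r'<4\sigma$.

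A lower rung with $r_m\ge\sigma$ has $2r_m\le\mu^*-\tau\le4r_m$, so Lemma 6 applies to it. Hence $\mathbb P[\bar r\ge4^ir']\le\eta^i\le8^{-i}$, which gives $\mathbb E\bar r\le2r'$. In both cases $\mathbb E\bar r\le8\sigma$.

Apply Lemma 7(1) to each lower rung that starts. All of them have $b\le\sigma+4\bar r$, and this quantity also bounds the gap in any round of line 3. Their values of $r_m$ sum to at most $4\bar r/3$. The expected regret is thus at most
$$n\Bigl(\sigma+4\,\mathbb E\bar r+\tfrac83\,\mathbb E\bar r\Bigr)\le55n\sigma.$$

*Case 1: $g\ge16K\epsilon$.* Here $\sigma=g$. Let $m_0$ be the least $m$ with $4r_m\le g$. Then $g/16<r_{m_0}\le g/4$. It follows that $r_{m_0}>K\epsilon$ and $1\le m_0\le M$. Upper rung $m_0$ satisfies $r_{m_0}\le\mu^*-\tau\le13r_{m_0}$, so Lemma 6 applies to it.

Each upper rung $m\le m_0$ has $\mu^*-\tau\le13r_m$ and $b_+\le7g/8$. These rungs last at most $n$ rounds in total. By Lemma 7(2), their expected regret is at most $\frac78gn+Cn\epsilon$.

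The epoch goes beyond rung $m_0$ with probability at most $\eta$. Given that it does, Lemma 7(1) bounds the expected regret of the remaining upper rungs by
$$gn+2n\sum_{m>m_0}r_m\le2gn.$$
The rest of the epoch adds at most $55gn$. The total is at most
$$\bigl(\tfrac78+57\eta\bigr)gn+Cn\epsilon=0.9\,gn+Cn\epsilon.$$

*Case 2: $g<16K\epsilon$.* Here $\sigma\le16K\epsilon+g_-$. Every upper rung has $b_+\le\sigma$. Those with $r_m\ge K\epsilon$ have $\mu^*-\tau\le16r_m$, and we apply Lemma 7(2) to them. We apply Lemma 7(1) to the others. The epoch has expected regret at most
$$(\sigma+\epsilon)n+Cn\epsilon+3Kn\epsilon+55n\sigma\le Cn(\epsilon+g_-).\qquad∎$$

### B.3 All epochs

Now let $\epsilon>0$ be arbitrary, and write $N=N(\epsilon)$. Let $n_i$ be the length of epoch $i$, let $e_i$ be its expected regret divided by $n_i$, and let $\theta_i$ be its average reward. Since $N(\cdot)$ is nonincreasing, the number $\epsilon_i=\epsilon+\sqrt{N/n_i}$ satisfies (7) in epoch $i$.

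The difference $\mu^*-\theta_i$ is the average gap in epoch $i$, which is nonnegative, plus a martingale average whose second moment is at most $1/n_i$. Hence
$$\mathbb E(\mu^*-\theta_i)_+\le e_i+n_i^{-1/2},\qquad\mathbb E(\mu^*-\theta_i)_-\le n_i^{-1/2}.$$
We have $n_i^{-1/2}\le4\epsilon_{i+1}$ and $e_1\le1\le4\epsilon_1$. Lemma 8 therefore gives
$$e_{i+1}\le0.9\,e_i+C\epsilon_{i+1}.$$
The epoch length is multiplied by $16$ once every $16$ epochs, so $\epsilon_{i-l}\le4^{1+l/16}\epsilon_i$. Since $0.9\cdot4^{1/16}<0.99$, unrolling the recursion yields $e_i\le C\epsilon_i$.

Every epoch that starts by round $T$ has $n_i\le16T$. Gaps are nonnegative, so we may sum over these epochs in full:
$$R(T)\le C\sum_i\bigl(n_i\epsilon+\sqrt{Nn_i}\bigr)\le C\bigl(T\epsilon+\sqrt{TN}\bigr).$$
For $T\ge c$, the choice $\epsilon=2(c/T)^{1/(d_z+2)}$ gives the second bound of the theorem. For $T<c$, that bound follows from $R(T)\le T$.

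**Resources.** The only stored arms are $x$ and $x'$. The remaining state consists of $\theta$, the reward sum of the epoch, two shortfalls and a constant number of counters. Each is an integer multiple of $1/n$ of magnitude $O(n)$, so together they take $O(\log T)$ bits. Masses are requested when the acceptance coin is tossed and are not retained.

Every completed step and every abandoned rung plays at least one round. Hence $O(1)$ operations separate consecutive rounds. ∎

## C Proof of Corollary 3

In an epoch of length $n$, run the algorithm on the grid $\{0,1/n,\dots,1\}^d$ with the uniform measure. Along one coordinate, a ball of radius $r$ contains $1+\min(k,i)+\min(k,n-i)$ points, where $k=\lfloor rn\rfloor$ and $i/n$ is the center. Doubling $r$ replaces $k$ by at most $2k+1$, which at most triples this count. So we may take $\lambda=3^d$.

Let $\epsilon$ satisfy (7) for the cube. The grid optimum is within $1/n\le\epsilon$ of $\mu^*$. A grid layer $j$ with $2^{1-j}>\epsilon$ is therefore contained in $\mathcal Y_j\cup\mathcal Y_{j-1}$, where $\mathcal Y_{-1}=\emptyset$. Its covering number is at most $(1+2^d)N(\epsilon)$. Thus $2^d\epsilon$ satisfies (7) for the grid.

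Apply Lemma 8 on the grid. Replacing the grid optimum by $\mu^*$ changes $g$ and every gap by at most $\epsilon$. So the conclusion of Lemma 8 holds for the cube, with a constant depending on $d$, and Section B.3 applies unchanged.

A grid point takes $O(d\log n)$ bits. SAMPLE draws $d$ uniform integers. The acceptance probability is a ratio of products of $O(d)$ integers, each of $O(\log n)$ bits. ∎

## D Proofs of the Lower Bounds

In this appendix, constants depend only on $d$.

### D.1 Proof of Theorem 4

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, and let $|x|$ be the Euclidean distance from $x$ to $\mathbb Z^d$. Set
$$D(x,x')=|x-x'|/\sqrt d,\qquad\mu(x)=1-D(x,0).$$
Haar measure is doubling with $\lambda=2^d$. Since $\mathcal Y_j\subseteq B(0,2^{1-j})$, we have $N_j\le C$ for all $j$.

Put $G(x)=|x|^{2-d}$. We claim that
$$\mathbb EG(x_1)\le C\,\mathbb E|x_1|,\qquad\mathbb EG(x_t)\le\mathbb EG(x_{t-1})+C\,\mathbb E|x_t|\quad(t\ge2).\tag{9}$$

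On the torus, MASS does not depend on the arm. The learner thus receives no information about its position between two rounds. Condition on the past and on the finitely many radii it uses between rounds $t-1$ and $t$. Then $x_t-x_{t-1}$ is a sum of independent uniform draws from centered balls. If there are no draws, (9) is immediate.

*A large move.* Suppose some ball has Euclidean radius at least $1/4$. Then $x_t$ has density at most $C$. Since $G$ is integrable, $\mathbb EG(x_t)\le C$. The density bound also gives $\mathbb E|x_t|\ge1/C$, so (9) holds. The same argument covers $x_1$, which is uniform.

*Only small moves.* Otherwise, represent $x_{t-1}$ by $x\in[-1/2,1/2]^d$, and lift $x_t$ to $\xi\in\mathbb R^d$ by adding the draws to $x$. The density of $\xi$ is a nonincreasing function of $\|\xi-x\|_2$, because convolution preserves radially nonincreasing densities. We have
$$G(x_t)\le\|\xi\|_2^{2-d}+8^{d-1}|x_t|+\sum_{k\in\mathbb Z^d\setminus\{0\}}\|\xi-k\|_2^{2-d}\,\mathbf 1\{\|\xi-k\|_2<1/8\}.$$
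The function $\|\cdot\|_2^{2-d}$ is superharmonic on $\mathbb R^d$, so the first term has mean at most $G(x_{t-1})$.

For $k\ne0$ we have $\|k-x\|_2\ge1/2$. Let $E_k$ be the ball of radius $1/16$ whose center lies on the segment from $k$ to $x$, at distance $1/4$ from $k$. Every point of $E_k$ is closer to $x$ than every point within $1/8$ of $k$. Comparing densities, the $k$-th summand has mean at most $C\,\mathbb P[\xi\in E_k]$.

The balls $E_k$ are disjoint, and $|x_t|\ge3/16$ on each of them. The whole sum therefore has mean at most $C\,\mathbb E|x_t|$. This proves (9).

Summing (9) gives $\mathbb EG(x_t)\le CR(T)$ for all $t\le T$. By Jensen's inequality, $\mathbb E|x_t|\ge(CR(T))^{-1/(d-2)}$. Hence
$$\sqrt d\,R(T)\ge T\,(CR(T))^{-1/(d-2)},$$
which rearranges to $R(T)=\Omega_d(T^{(d-2)/(d-1)})$. ∎

### D.2 Proof of Proposition 5

Choose $\delta=2^{-q}$ with $\delta\le T^{-1/(z+2)}<2\delta$, so that $q\ge1$. Let $I$ consist of $1$ and of all $i\in\{1,\dots,q\}$ with $\lfloor iz/d\rfloor>\lfloor(i-1)z/d\rfloor$. Let $F$ be the set of points whose coordinates all have the form $\sum_{i\in I}b_i2^{-i}$ with $b_i\in\{0,1\}$.

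The set $F$ is $\delta$-separated, and $|F|\ge\max\{2,2^{-d}\delta^{-z}\}$. For each $j\ge0$, it is covered by at most $2^{d+jz}$ cubes of side $2^{-j}$.

Put $\gamma=2^{-d-3}\delta$. Consider Bernoulli rewards with the $1$-Lipschitz means
$$\bar\mu(x)=\tfrac12-\tfrac14\operatorname{dist}(x,F),\qquad\mu_v(x)=\max\bigl\{\bar\mu(x),\ \tfrac12+\gamma-\tfrac12\|x-v\|_\infty\bigr\}\quad(v\in F).$$
Under $\mu_v$ we have $\Delta(x)\ge\operatorname{dist}(x,F)/4$. So $\mathcal Y_j$ lies within distance $2^{3-j}$ of $F$, and $N_j\le17^d\,2^{d+jz}=34^d\,2^{jz}$.

We have $0\le\mu_v-\bar\mu\le\gamma$. The two means agree outside the open ball of radius $4\gamma$ about $v$, and these balls are disjoint. Let $T_v$ count the plays in the ball about $v$. Under $\bar\mu$, some $v$ has $\mathbb ET_v\le T/|F|$.

All means lie in $[1/4,3/4]$, so each play in that ball contributes at most $6\gamma^2$ to the Kullback–Leibler divergence between the two histories. By Pinsker's inequality,
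$$\mathbb E_{\mu_v}T_v\le\frac T{|F|}+T\sqrt{\frac{3\gamma^2T}{|F|}}\le\frac{3T}4.$$
Every play outside the ball has gap at least $\gamma$ under $\mu_v$. Hence $R(T)\ge\gamma T/4=\Omega_d(T^{(z+1)/(z+2)})$. ∎
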